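\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Optimal Hamiltonian Learning for Hybrid Quantum Systems,\\
With and Without Access to the Bosons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spin-boson Hamiltonians are known to be learnable with error $\cO(1/T)$ in total evolution time $T$, if the bosonic modes can be prepared, controlled and measured. We improve both the rate and the access requirement. With the same kinds of operations, our algorithm learns the spin coefficients, couplings and mode frequencies with root-mean-square errors $\cO(1/T)$, $\cO(1/[T(1+gT)])$ and $\cO(1/[T(1+gT)^2])$, where $g$ is the largest coupling of the mode concerned. These rates are optimal at every Hamiltonian, among protocols that start from bounded boson number and whose controls conserve it. If every mode is coupled and the frequencies are positive and distinct, the rates $T^{-1}$, $T^{-2}$ and $T^{-3}$ are reached with single-qubit operations alone, up to one unobservable sign per mode. The modes then start in an unknown state and are never controlled, measured or reset. Both algorithms use $\cO(\log^2T)$ measurements and tolerate small constant errors in state preparation and measurement.
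\end{abstract}

\maketitle

\textit{Introduction}.---Qubits coupled to oscillators appear throughout physics. They describe electrons dressed by phonons~\cite{Holstein}, two-level systems in a dissipative environment~\cite{Leggett}, and processors in which bosonic modes mediate the gates~\cite{MS,Blais}. The two species are often not equally accessible. A qubit can be pulsed and read out, whereas a phonon or a spurious resonance may be impossible to prepare or measure.

Hamiltonian learning recovers the coefficients of such a system from its dynamics, and its main cost is the total evolution time $T$. Averaging short experiments gives an error of order $T^{-1/2}$. Coherent control gives $T^{-1}$, the Heisenberg limit. This rate has been reached for qubits~\cite{HTFS,BLMT,Hu}, recently with restricted control or readout~\cite{Static,Shin,Probe}, and for bosons~\cite{Li,Mobus,DRUT}. For spin-boson Hamiltonians, the best guarantee we know is due to Zhang, Lin, Narang and Luo~\cite{ZLNL}. They obtain root-mean-square error (RMSE) $\cO(1/T)$ for every coefficient from polylogarithmically many measurements, with robustness to state preparation and measurement (SPAM) errors. Their protocol prepares, phase-shifts and measures each mode, and the effect of a finite pulse rate on their main coupling scheme is assessed numerically. Without access to the modes, there are protocols for the memory kernels of a Gaussian environment~\cite{Montana} and for Heisenberg scaling in one system parameter~\cite{Shravan}.

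In single-parameter sensing, the error can fall faster than $1/T$ if the generator grows with time~\cite{PangJordan,Garbe}. Geometric phases of an oscillator are one source of enhanced sensitivity~\cite{ZYC,Sun,Suri}. The closest result of this kind is that of Fang \textit{et al.}~\cite{Fang}, who sense the frequency of one inaccessible oscillator through one longitudinally coupled qubit, with error of order $T^{-2}$.

In this paper, we determine the optimal rate for each coefficient of a general spin-boson Hamiltonian. At long times it is $T^{-1}$ for the spin coefficients, $T^{-2}$ for the couplings and $T^{-3}$ for the frequencies of coupled modes. We also reach these rates, for generic Hamiltonians, without any operation on the bosons. All bounds are proved at a finite pulse rate and without truncating the Fock space.

\textit{Hybrid Hamiltonian learning}.---As in Ref.~\cite{ZLNL}, $N_q$ qubits and $N_b$ modes evolve under
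\begin{equation}\label{H}
H=\sum_{a=1}^{M}\xi_aE_a+\sum_{n=1}^{N_b}\omega_nN_n+\sum_{a,n}\lambda_a^nE_aX_n .
\end{equation}
Here $N_n=b_n^\dagger b_n$, $X_n=(b_n+b_n^\dagger)/\sqrt2$, and $P_n$ denotes the conjugate momentum. The $E_a$ form a known list of distinct non-identity Pauli strings, for example all strings of weight at most $k$. We choose the unit of time so that all coefficients lie in $[-1,1]$. We write $g_n=\max_a|\lambda_a^n|$, which is not known in advance, and $\epsilon(x)$ for the RMSE of the estimate of $x$.

We consider two kinds of access. \emph{Spin access} allows resetting the qubits to product states, single-qubit Pauli pulses and single-qubit Pauli measurements. The modes simply evolve under $H$ from the beginning of the protocol to its end. \emph{Full access} adds single-qubit rotations, phase shifts $e^{-i\phi N_n}$, preparation of the vacuum or the coherent state $\ket{\alpha=1}$, and homodyne detection. Operations of all these kinds are used in Ref.~\cite{ZLNL}. Operations are instantaneous and pulses are exact. SPAM error $\eta$ means that each preparation or readout of a register is replaced by an operation on that register within diamond distance $\eta$ of it.

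\begin{theorem}\label{th1}
For every $T\ge2$ there is an algorithm with full access and total evolution time at most $T$ such that, for every Hamiltonian~\eqref{H} and with $D=\poly(M,N_b)$:
\begin{enumerate}
\item Its errors satisfy $\epsilon(\xi_a)\le D/T$ and
\[
\epsilon(\lambda_a^n)\le\frac{D}{T(1+g_nT)},\quad
\epsilon(\omega_n)\le\frac{D}{T(1+g_nT)^2}.
\]
\item It makes at most $D\log^2T$ measurements.
\item This holds for any SPAM error below a universal constant $\eta_0>0$.
\end{enumerate}
\end{theorem}

With spin access, some information is lost in principle. An uncoupled mode is invisible, modes of equal frequency can be rotated into each other, and translating a mode of zero frequency mimics a change of the $\xi_a$. The map $b_n\to-b_n$ also reverses all couplings of mode $n$. For $K\ge2$, we therefore call $H$ and the initial state $\rho$ of the modes \emph{$K$-regular} if
\begin{gather}
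M,N_b\le K,\qquad \mathrm{Tr}\,\rho\,e^{\sqrt{N+1}/K}\le K,\nonumber\\
g_n,\ \omega_n,\ |\omega_n-\omega_m|\ge1/K\quad(m\ne n),\label{reg}
\end{gather}
where $N=\sum_nN_n$. Thermal and coherent states meet the condition on $\rho$ with $K$ polynomial in $N_b$ and the mean occupation.

\begin{theorem}\label{th2}
There is a universal constant $C$ with the following property. For every $K\ge2$ and $T\ge K^C$ there is an algorithm with spin access and total evolution time at most $T$ such that, for every unknown $K$-regular pair $(H,\rho)$:
\begin{enumerate}
\item Its errors satisfy $\epsilon(\xi_a)\le CM/T$ and
\[
\epsilon(\lambda_a^n)\le\frac{C(MN_b)^2}{g_nT^2},\quad
\epsilon(\omega_n)\le\frac{C(MN_b)^3}{g_n^2T^3}.
\]
The modes are labeled by increasing frequency. The estimates of $\lambda_a^n$ are compared with $\sigma_n\lambda_a^n$, for a possibly random sign $\sigma_n$ common to all $a$.
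\item It makes at most $K^C\log^2T$ measurements.
\item This holds for any SPAM error below $\eta_0$.
\end{enumerate}
\end{theorem}

A lower bound must restrict the supply of bosons, since arbitrarily energetic probes are arbitrarily sensitive. Consider a sequence of experiments, each with a duration chosen from the earlier outcomes. We call the protocol \emph{$A_0$-passive} on mode $n$ if two conditions hold. First, each experiment starts with $\langle(N_n+1)^2\rangle\le A_0^4$, conditionally on the earlier outcomes. Second, the operations applied during an experiment have Kraus operators that commute with $N_n$. Ancillas, feedback, quantum memory and arbitrary final measurements are allowed. The possible times of operations form a finite set of any size. Our two algorithms and both schemes of Ref.~\cite{ZLNL} are passive, with $A_0$ independent of $T$.

\begin{theorem}\label{th3}
Fix a Hamiltonian~\eqref{H} and a protocol that is $A_0$-passive on mode $n$, with total evolution time at most $T$, where $T\ge1$. Let $\bar A=A_0+Mg_nT$. For each of $\xi_a$, $\lambda_a^n$ and $\omega_n$ there is an $H'$ that differs from $H$ only in that coefficient, by at most $1/(2T)$, such that on $H$ or on $H'$ we have, respectively,
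\[
\epsilon(\xi_a)\ge\frac1{8T},\quad
\epsilon(\lambda_a^n)\ge\frac1{12T\bar A},\quad
\epsilon(\omega_n)\ge\frac1{8T\bar A^2}.
\]
\end{theorem}

Thus Theorems~\ref{th1} and~\ref{th2} have the optimal dependence on $T$ and $g_n$. Table~\ref{tab} compares the resulting evolution times. The $1/\epsilon$ cost of the spin coefficients cannot be reduced, so it still governs the time needed to bring all coefficients to a common accuracy.

\begin{table}[t]
\begin{ruledtabular}
\begin{tabular}{lcccc}
 & Access & $\xi_a$ & $\lambda_a^n$ & $\omega_n$\\ \hline
Ref.~\cite{ZLNL} & full & $\epsilon^{-1}$ & $\epsilon^{-1}$ & $\epsilon^{-1}$\\
Ref.~\cite{Fang} (one qubit, one mode) & spin & -- & -- & $\epsilon^{-1/2}$\\
Theorem~\ref{th1} & full & $\epsilon^{-1}$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/3}$\\
Theorem~\ref{th2} & spin & $\epsilon^{-1}$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/3}$\\
Theorem~\ref{th3} (lower bound) & passive & $\epsilon^{-1}$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/3}$
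\end{tabular}
\end{ruledtabular}
\caption{Evolution time needed for error $\epsilon\to0$ at a fixed regular Hamiltonian.}\label{tab}
\end{table}

The rates have a simple origin. In time $t$, a resonantly modulated qubit displaces a mode by about $gt$. Two such displacements enclose a phase-space area of order $g^2t^2$, and a detuning $\delta$ changes this area by about $g^2t^3\delta$. The coupling scheme of Ref.~\cite{ZLNL} already creates displacements of this size, but it measures their length. We read out the area, which does not depend on the state of the mode. The difficulty is to do so with unknown frequencies, without an ancilla, and on modes heated by all earlier experiments. We describe the algorithms next, and give the proofs in the Supplementary Material.

\textit{Learning pure spin coefficients}.---We work in the interaction picture of $\sum_n\omega_nN_n$, where $X_n(u)=(b_ne^{-i\omega_nu}+{\rm H.c.})/\sqrt2$. We reshape $H$ with random pulses~\cite{Campbell,HTFS,ZLNL}, and let their distribution vary in time. Fix $a$ and a smooth real function $f$ with $|f|\le1$. A short step at time $u$ is conjugated by a random Pauli string, which commutes with $E_a$ with probability $[1+f(u)]/2$ and is otherwise uniform. The effective generator is
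\begin{equation}\label{heff}
h(u)=f(u)E_a\Big[\xi_a+\sum_n\lambda_a^nX_n(u)\Big].
\end{equation}
Its commutators at different times are multiples of the identity. Up to a global phase it therefore generates $e^{-iE_aF_a[f]}$, where
\begin{equation}\label{F}
F_a[f]=\xi_a\hat f(0)+\sum_n\frac{\lambda_a^n}{\sqrt2}\big[\hat f(\omega_n)b_n^\dagger+{\rm H.c.}\big]
\end{equation}
and $\hat f(\omega)=\int f(u)e^{i\omega u}du$.

We use this evolution in two ways. In a \emph{pump}, the qubits start in a product state $\ket+$ with $E_a=1$, and the modes are displaced by $e^{-iF_a[f]}$. In a \emph{probe}, they start in $(\ket++\ket-)/\sqrt2$, where $\ket-$ has $E_a=-1$ and differs from $\ket+$ on one qubit. That qubit is then measured in the basis $(\ket++me^{-i\varphi}\ket-)/\sqrt2$, $m=\pm1$, with $\varphi$ uniform in $\{0,\pi/2\}$. The probe returns $z=2me^{-i\varphi}$, which has mean $\langle e^{2iF_a[f]}\rangle$.

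Let $w\ge0$ be a nonzero smooth function supported in $(0,1)$. To learn $\xi_a$ we probe with $f(u)=rw(u/t)$, where $|r|\le1$ is an adjustable strength. Since $\hat f(\omega_n)$ decays faster than any power of $t$, the modes drop out and $\E z\approx e^{2i\hat w(0)rt\xi_a}$. Robust phase estimation (RPE)~\cite{Higgins,Kimmel} then gives $\xi_a$ at the Heisenberg limit.

\textit{Learning spin-boson couplings and boson frequencies}.---Our main experiment has three consecutive parts of length $t$. We probe with $(a,f_1)$, pump with $(a',f_2)$, and probe with $(a,f_3)$. The output is the product $Z=z_1z_3$ of the two probe outputs. For every state of the modes,
\begin{align}
\E Z&=e^{i\theta}\big\langle e^{2iF_a[f_1+f_3]}\big\rangle,\label{signal}\\
\theta&=2\sum_n\lambda_a^n\lambda_{a'}^n\,{\rm Im}\big[\hat f_2(\omega_n)\hat f_3(\omega_n)^*\big].\nonumber
\end{align}
Correlating Ramsey measurements to compose displacements is an idea of Asadian, Brukner and Rabl~\cite{Asadian}. A qubit phase is used to read the response function of a bath in Ref.~\cite{WangClerk}.

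The state enters only through the last factor of Eq.~\eqref{signal}, and we shape the probes so that this factor is close to one. Choose a smooth real $v$ supported in $(0,1)$ such that $W(x)=v(x)+w(x-2)$ has vanishing moments of orders $0,\dots,7$. This is possible because the moment map from $C_c^\infty(0,1)$ to $\mathbb R^8$ is onto. Rescale $v$ and $w$ together so that both are bounded by one. For a carrier frequency $\nu$, set
\begin{align}
f_1(u)&=v(u/t)\cos\nu u,\nonumber\\
f_2(u)&=r\,w(u/t-1)\cos(\nu u-\vartheta),\label{windows}\\
f_3(u)&=w(u/t-2)\cos\nu u.\nonumber
\end{align}
Smoothness suppresses the modes far from $\nu$. For the mode near $\nu$, the two probes cancel to eighth order in the detuning, much as loops are closed in robust trapped-ion gates~\cite{Hayes,Green}. With $c_w=\hat w(0)^2/2$ and $\nu$ close to $\omega_n$, the phase becomes
\begin{equation}\label{phases}
\theta\approx\begin{cases}
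c_wr\,t^2\,\lambda_a^n\lambda_{a'}^n,&\vartheta=\pi/2,\\
c_wr\,t^3\,\lambda_a^n\lambda_{a'}^n(\omega_n-\nu),&\vartheta=\pi.
\end{cases}
\end{equation}
RPE on these two phases gives the rates $t^{-2}$ and $t^{-3}$. It remains to find a good carrier, which we do in two ways.

(i) Spin-access scheme. We first scan $\nu$ with a random pump strength $r$. Away from all modes, $\E Z\approx1$. On resonance, the random phase gives $\E Z\approx0$ in any state. We then refine the carriers in rounds. A round with experiments of length up to $\cO(s)$ needs detuning at most $s^{-5/2}$ and returns detuning $\cO(s^{-3})$. The next round can therefore use length $s^{8/7}$. The amplitude of the modes grows at most linearly with the elapsed time, and the cancellation between the probes outweighs this growth. This yields Theorem~\ref{th2}.

(ii) Full-access scheme. We first estimate all coefficients to accuracy $\cO(1/T)$. For the couplings we engineer a vacuum Rabi oscillation, which tolerates a frequency error of that size. If the estimate of $g_nT$ is small, nothing more is needed for mode $n$. Otherwise we isolate the mode with random phase shifts and move its frequency to a value of order $g_n$. In units of $g_n$ the resulting system is regular, so scheme (i) applies. This yields Theorem~\ref{th1} with no assumption on gaps or couplings.

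\textit{Examples}.---Theorem~\ref{th1} covers the generalized Dicke and spin-boson models studied in Ref.~\cite{ZLNL}. It also covers Holstein and Su--Schrieffer--Heeger chains with degenerate phonons. (The Holstein model contains in addition a spin-independent force proportional to $X_n$, which every pulse sequence of scheme (ii) averages to zero.) Theorem~\ref{th2} applies to the Dicke model without reading out the cavity. For a qubit in a bath of finitely many distinct modes, it recovers the spectral density $\sum_n(\lambda_a^n)^2\delta(\omega-\omega_n)$ from the qubit alone, with peak weights accurate to $\cO(T^{-2})$ and peak positions to $\cO(T^{-3})$.

\textit{Discussion}.---We have found the optimal dependence on time and coupling strength for each coefficient of a spin-boson Hamiltonian under passive control. For generic Hamiltonians, the qubits alone suffice to attain it. The rates are consistent with the uncertainty principle, because the interaction itself supplies of order $(gT)^2$ bosons.

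The results have limitations. We have not optimized the constants or the polynomials in $M$, $N_b$ and $K$, and they are large. The pulse spacing is of order $T^{-3}$. The modes must also remain harmonic and lossless at large amplitude. It would be useful to find the optimal dependence on system size, and to determine how much of the gain survives damping or a bounded pulse rate.

\clearpage
\onecolumngrid
\begin{center}\textbf{Supplementary Material}\end{center}

\section{S1. Growth of the boson number}

Throughout, $C$ and $c$ are positive universal constants that may change from line to line. Mixed states are replaced by purifications. The \emph{amplitude} of a state is $A(\psi)=\langle(N+1)^2\rangle^{1/4}$, so that $\|(N+1)\psi\|=A^2$ and $\|(N+1)^{1/2}\psi\|\le A$.

A \emph{linear generator of size at most $\Lambda$} is an operator
\[
h=B_0+\sum_n(B_nb_n+B_n^\dagger b_n^\dagger),\qquad B_0=B_0^\dagger,\qquad \|B_0\|+\sum_n\|B_n\|\le\Lambda,
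\]
where the $B$'s act on the qubits. The interaction-picture Hamiltonian $H_I(u)=\sum_aE_a[\xi_a+\sum_n\lambda_a^nX_n(u)]$ has size at most $2MN_b$. The operators $b_n$ and $b_n^\dagger$ change $N$ by one, and $\|b_n\psi\|,\|b_n^\dagger\psi\|\le\|(N+1)^{1/2}\psi\|$. Hence generators $h,h'$ of size at most $\Lambda$ satisfy
\begin{equation}\label{relbound}
\|h\psi\|\le2\Lambda A(\psi),\qquad\|hh'\psi\|\le6\Lambda^2A(\psi)^2 .
\end{equation}
On a vector with at most $m$ bosons, the $j$th Dyson term of a time-dependent linear generator has at most $m+j$ bosons and norm at most $(2\Lambda t)^j\sqrt{(m+j)!/m!}\,/j!$. The series therefore converges in every weighted norm used below. We may compute with such initial vectors and extend the results by density.

\begin{lemma}\label{growth}
Under a linear generator of size at most $\Lambda$, and for $0<\mu\le1$,
\[
A(\psi_t)\le A(\psi_0)+\Lambda t,\qquad
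\langle e^{\mu\sqrt{N+1}}\rangle_t\le e^{2\mu\Lambda t}\langle e^{\mu\sqrt{N+1}}\rangle_0 .
\]
The same holds with $N$ replaced by $N_n$ and $\Lambda$ by a bound on $\|B_n\|$.
\end{lemma}

\begin{proof}
Let $\psi^{(m)}$ be the component of the state with $N=m$. The generator connects only neighboring values of $m$, with a block of norm at most $\Lambda\sqrt m$ between $m$ and $m-1$. For an increasing function $\Phi$ this gives
\[
\frac{d}{du}\langle\Phi(N)\rangle\le2\Lambda\sum_{m\ge1}\sqrt m\,[\Phi(m)-\Phi(m-1)]\,\|\psi^{(m)}\|\,\|\psi^{(m-1)}\| .
\]
For $\Phi(m)=(m+1)^2$ the bracket is at most $2(m+1)$. The Cauchy--Schwarz inequality gives $d(A^4)/du\le4\Lambda A^3$, which is the first claim. For $\Phi(m)=e^{\mu\sqrt{m+1}}$ the bracket is at most
\[
2\sqrt{\Phi(m)\Phi(m-1)}\,\sinh\frac{\mu}{4\sqrt m}\le\frac{\mu}{\sqrt m}\sqrt{\Phi(m)\Phi(m-1)},
\]
so $d\langle\Phi\rangle/du\le2\mu\Lambda\langle\Phi\rangle$. For $N_n$, only the terms containing $B_n$ contribute.
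\end{proof}

\section{S2. Random unitary transformations at a finite pulse rate}

Divide $[0,t]$ into steps of length $\tau$, starting at times $u_j$. In step $j$ apply $G_j^\dagger e^{-iH\tau}G_j$. The $G_j$ are independent random unitaries, each a product of a qubit unitary and phase shifts. They commute with $\sum_n\omega_nN_n$, so the interaction-picture generator in step $j$ is $G_j^\dagger H_I(u)G_j$. Let $U$ be the resulting random propagator.

\begin{lemma}\label{reshape}
Let $H_I(u)$ and $h(u)$ be linear generators of size at most $\Lambda$, and let $V$ be the propagator of $h$. Suppose that $h(u)-\E\,G_j^\dagger H_I(u)G_j$ has size at most $\kappa\tau$ throughout each step $j$. Then
\[
\E\|U\psi-V\psi\|^2\le(12\Lambda^2+4\kappa)\,t\tau\,[A(\psi)+\Lambda t]^2 .
\]
\end{lemma}

\begin{proof}
Let $k(u)$ be a linear generator of size at most $\Lambda$, with propagator $U_k$. Applying Duhamel's formula twice on a step $[u_j,u_{j+1}]$ gives
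\[
U_k(u_{j+1},u_j)\phi=\phi-i\int_{u_j}^{u_{j+1}}k(u)\phi\,du-\int_{u_j}^{u_{j+1}}du\int_u^{u_{j+1}}du'\,U_k(u_{j+1},u')k(u')k(u)\phi .
\]
By Eq.~\eqref{relbound}, the last term has norm at most $3\Lambda^2\tau^2A(\phi)^2$. Apply this to the actual step $U_j$ and the ideal step $V_j$, and use the hypothesis on the first-order terms. We obtain
\[
\|(\E U_j-V_j)\phi\|\le(6\Lambda^2+2\kappa)\tau^2A(\phi)^2 .
\]
By independence, $\E U$ is the product of the contractions $\E U_j$. Telescope the difference $\E U-V$ so that each $\E U_j-V_j$ acts on the ideal state at time $u_j$. That state has amplitude at most $A(\psi)+\Lambda t$ by Lemma~\ref{growth}. Hence $\|(\E U-V)\psi\|\le(6\Lambda^2+2\kappa)t\tau[A(\psi)+\Lambda t]^2$. Finally,
\[
\E\|U\psi-V\psi\|^2=2-2\,{\rm Re}\langle V\psi,(\E U)\psi\rangle\le2\|(\E U-V)\psi\|.\qedhere
\]
\end{proof}

The square root of this bound controls the trace distance between the actual and ideal output states. We use four distributions for $G_j$.

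\emph{(a) Modulating one Pauli string.} For a Pauli string $Q$ write $QE_aQ=\chi_a(Q)E_a$. Take $G_j=Q$ with probability $4^{-N_q}[1+f(u_j)\chi_a(Q)]$. The $\chi_a$ are distinct nontrivial characters, so $\E\chi_{a'}(Q)=f(u_j)\delta_{aa'}$. This realizes Eq.~\eqref{heff} with spin access.

\emph{(b) Removing the modes.} Use (a) with $f=1$, and multiply $G_j$ by $\prod_me^{-i\phi_mN_m}$ with independent uniform $\phi_m\in\{0,\pi\}$. This realizes $h=\xi_aE_a$.

\emph{(c) Isolating and detuning one mode.} Draw a uniform sign $\sigma$, and draw $Q$ as in (a) with $\sigma f$ in place of $f$. Draw $\phi_m$ as in (b) for $m\ne n$, and put $\phi_n=\zeta u_j+\pi(1-\sigma)/2$ for a chosen number $\zeta$. The spin terms and the other modes average to zero, and the two factors of $\sigma$ cancel in the coupling to mode $n$. This realizes
\begin{equation}\label{onemode}
h(u)=f(u)\,\lambda_a^nE_a\,\big[b_ne^{-i(\omega_n+\zeta)u}+{\rm H.c.}\big]/\sqrt2 .
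\end{equation}
It is Eq.~\eqref{heff} for a system with $\xi=0$ and a single mode of frequency $\omega_n+\zeta$.

\emph{(d) Jaynes--Cummings coupling.} Let $R$ be a single-qubit Pauli operator that anticommutes with $E_a$. Put $E_\pm=(1\pm R)E_a/2$, so that $E_a=E_++E_-$ and $[R/2,E_\pm]=\pm E_\pm$. Use (c) with $f=1$, and conjugate further by $e^{-i\phi(N_n+R/2)}$ with $\phi$ uniform in $[0,2\pi)$. Only terms that commute with $N_n+R/2$ survive, so
\begin{equation}\label{JC}
h(u)=\lambda_a^n\big[E_+b_ne^{-i(\omega_n+\zeta)u}+{\rm H.c.}\big]/\sqrt2 .
\end{equation}

In all our applications $f'$ and $\zeta$ are bounded by universal constants, so we may take $\Lambda=2MN_b$ and $\kappa=C\Lambda$.

A \emph{run} is one repetition of an experiment. It has at most three reshaped segments, a bounded number of preparations and readouts, and an output of modulus at most $100$. Replace its components by ideal ones, from first to last. Each replacement then acts on an ideal state, whose amplitude is controlled by Lemma~\ref{growth}. A segment contributes the trace distance given by Lemma~\ref{reshape}, and a preparation or readout contributes at most $\eta$. Since a run lasts at most $T$, we obtain the following statement.

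\medskip
\noindent$(\ast)$ \emph{Suppose that a run starts with amplitude at most $\Gamma T$, where $\Gamma\ge\Lambda$. Let $\tau\le c\,\Gamma^{-4}T^{-3}$ and $\eta\le\eta_0$. Then the mean of its output is within $1/8$ of the value for exact effective dynamics and perfect SPAM.}
\medskip

We take $\Gamma=\poly(K)$ for Theorem~\ref{th2} and $\Gamma=2MN_b$ for Theorem~\ref{th1}. In the latter case the modes are prepared within the run, and the amplitude in question is that of the ideal prepared state.

\section{S3. Robust phase estimation with correlated runs}

Runs are not independent when the modes are never reset. We therefore need the following form of RPE~\cite{Higgins,Kimmel}. We write $\|Y\|_p=(\E|Y|^p)^{1/p}$.

\begin{lemma}\label{rpe}
Let $|x|\le1$, $L\ge1$ and $q\ge0$. Put $\ell_j=2^{-j}L$ for $0\le j\le J=\lceil\log_2L\rceil$. Suppose that a run at level $j$ returns $Z$ with $|Z|\le100$, and that its mean conditional on the past is within $1/4$ of $e^{i\ell_jx}$. Then $\lceil C(j+1+q)\rceil$ runs at each level give an estimate $\tilde x$ with
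\[
\Pr(|\tilde x-x|>1/L)\le e^{-q},\qquad\|\tilde x-x\|_6\le C/L .
\]
If the hypothesis on the mean holds only at levels with $\ell_j\le L'$, where $L'$ need not be known, then $\|\tilde x-x\|_6\le C/L+C/L'$.
\end{lemma}

\begin{proof}
Start from $\tilde x=0$ and take $j=J,\dots,0$ in turn. Let $\bar Z_j$ be the empirical mean at level $j$. Replace $\tilde x$ by the nearest solution of $\ell_j\tilde x\equiv\arg\bar Z_j\pmod{2\pi}$. Call the level good if $|\bar Z_j-e^{i\ell_jx}|\le1/2$. By Azuma's inequality for the real and imaginary parts, it is bad with probability at most $2^{-7(j+1)}e^{-q}$.

Initially $|\tilde x-x|\le\pi/(3\ell_J)$. Suppose that $|\tilde x-x|\le\pi/(3\ell_j)$ before a good level $j$. One solution lies within $\pi/(6\ell_j)$ of $x$. It lies within $\pi/(2\ell_j)$ of $\tilde x$, so it is the one selected. The new error is at most $\pi/(6\ell_j)$, which is the inductive hypothesis for the next level. If all levels are good, the final error is below $1/L$.

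Each update moves $\tilde x$ by at most $\pi/\ell_j$. If the first bad level is $j$, the final error is thus at most $(\pi/3+2\pi)/\ell_j\le8\cdot2^j/L$. The sixth moment is bounded because $\sum_j2^{6j}2^{-7j}<\infty$. For the last claim, a first bad level with $\ell_j>L'$ gives error at most $8/L'$.
\end{proof}

\section{S4. Derivation of the signal}

\emph{Proof of Eq.~\eqref{signal}.} A probe with $F=F_a[f]$ acts on the modes through the Kraus operators $\mathsf K_m=(e^{-iF}+me^{i\varphi}e^{iF})/2$. Therefore
\[
\sum_{m=\pm1}2me^{-i\varphi}\,\mathsf K_m\rho\,\mathsf K_m^\dagger=e^{iF}\rho\,e^{iF}+e^{-2i\varphi}e^{-iF}\rho\,e^{-iF}.
\]
Averaging over $\varphi\in\{0,\pi/2\}$ removes the second term. Weighted by its output, a probe is thus the linear map $\rho\mapsto e^{iF}\rho e^{iF}$. In particular $\E z=\langle e^{2iF}\rangle$.

Put $F_1=F_a[f_1]$, $F_2=F_{a'}[f_2]$ and $F_3=F_a[f_3]$, with time measured from the start of the run. Composing the three maps and taking the trace gives
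\[
\E Z=\big\langle e^{iF_1}e^{iF_2}e^{2iF_3}e^{-iF_2}e^{iF_1}\big\rangle .
\]
All commutators of the $F_i$ are scalars. The Weyl relations give $e^{iF_2}e^{2iF_3}e^{-iF_2}=e^{i\theta}e^{2iF_3}$ with $\theta=2i[F_2,F_3]$, and $e^{iF_1}e^{2iF_3}e^{iF_1}=e^{2i(F_1+F_3)}$. By Eq.~\eqref{F},
\[
[F_2,F_3]=-i\sum_n\lambda_a^n\lambda_{a'}^n\,{\rm Im}[\hat f_2(\omega_n)\hat f_3(\omega_n)^*].
\]
This proves Eq.~\eqref{signal}. It does not require $E_a$ and $E_{a'}$ to commute, since the qubits are reset between segments.\hfill$\square$

\medskip
In the rest of this section and in Sec.~S5, $H$ is $K$-regular, and $x\lesssim y$ means $x\le K^Cy$.

\begin{lemma}\label{filter}
Use the functions~\eqref{windows} with $t\ge1$, $|r|\le1$ and $\nu\in[1/K,1]$. Put $y_n=(\omega_n-\nu)t$. For a state of amplitude $A$,
\begin{align}
\Big|\theta-\frac{rt^2}2\sum_n\lambda_a^n\lambda_{a'}^n|\hat w(y_n)|^2\sin(\vartheta-y_n)\Big|&\lesssim t^{-20},\label{thetabound}\\
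\big|\langle e^{2iF_a[f_1+f_3]}\rangle-1\big|&\lesssim A\Big[t^{-20}+t\sum_n\min(|y_n|^8,|y_n|^{-30})\Big].\label{closure}
\end{align}
A single probe with $f(u)=rw(u/t)$ satisfies
\begin{equation}\label{dc}
\big|\E z-e^{2i\hat w(0)rt\xi_a}\big|\lesssim A\,t^{-20}.
\end{equation}
\end{lemma}

\begin{proof}
Put $y_n'=(\omega_n+\nu)t\ge2t/K$. Then
\[
\hat f_2(\omega_n)=\frac{rt}2\big[e^{i(y_n+\vartheta)}\hat w(y_n)+e^{i(y_n'-\vartheta)}\hat w(y_n')\big],\qquad
\hat f_3(\omega_n)=\frac t2\big[e^{2iy_n}\hat w(y_n)+e^{2iy_n'}\hat w(y_n')\big].
\]
The function $\hat w$ is bounded and decays faster than any power. Every term of $\theta$ that contains $\hat w(y_n')$ is therefore $\lesssim t^{-20}$. The remaining terms give Eq.~\eqref{thetabound}.

The transform of $f_1+f_3$ at $\omega$ is $\frac t2[\hat W((\omega-\nu)t)+\hat W((\omega+\nu)t)]$. The vanishing moments and smoothness of $W$ give $|\hat W(y)|\le C\min(|y|^8,|y|^{-30})$. The terms with arguments $\pm\nu t$ and $y_n'$ are $\lesssim t^{-20}$. Now Eq.~\eqref{closure} follows from $|\langle e^{2iF}\rangle-1|\le2\|F\psi\|$ and Eqs.~\eqref{F} and~\eqref{relbound}. For Eq.~\eqref{dc}, apply the same inequality to $F_a[f]-\xi_a\hat f(0)$, and use $|\hat f(\omega_n)|\le t|\hat w(\omega_nt)|\lesssim t^{-20}$.
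\end{proof}

\section{S5. Error propagation with spin access: proof of Theorem~\ref{th2}}

Set
\[
s_*=\frac{T}{C_1MN_b},\qquad s_0=K^{C_0}(\ln T)^{1/3},\qquad t_0=s_0^3,
\]
and assume $T\ge K^{C_2}$. The universal constants $C_1,C_0,C_2$ are fixed in this order, each sufficiently large. The constants hidden in $\lesssim$ do not depend on $C_0$ or $C_2$. Thus a quantity $\lesssim1/s$ with $s\ge s_0$ is smaller than any required constant. We may also assume $s_0\le s_*^{7/8}$.

\medskip
\emph{Schedule and cost.} All phases to be estimated have the form $c_d\,rt^dx$ with $|x|\le1$ and $d\in\{1,2,3\}$, where $c_1=2\hat w(0)$ and $c_2=c_3=c_w$. An \emph{estimate at scale $s$} applies Lemma~\ref{rpe} with $L=c_ds^d$. At level $j$ it uses
\[
t=\max(2^{-j/d}s,\sqrt s),\qquad r=2^{-j}(s/t)^d\le1,
\]
so that $c_drt^d=\ell_j$. It makes at most $C(\ln s+q)\ln s$ runs, and takes time at most
\[
C\sum_{j\le J}(j+1+q)(2^{-j/d}s+\sqrt s)\le C(1+q)s .
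\]

The preliminary part of the algorithm uses $q=9\ln T$. It consists of the following:
\begin{itemize}
\item a scan with at most $M(t_0+1)$ tests, each made of $\lceil Cq\rceil$ runs of length $3t_0$;
\item $MN_b$ estimates at scale $s_0$, which select a reference coupling for each mode;
\item rounds of $(M+1)N_b$ estimates at scales $s_0,s_1,\dots$, where $s_{i+1}=\min(s_i^{8/7},s_*^{7/8})$, ending with the round at scale $s_*^{7/8}$.
\end{itemize}
The final part uses $q=0$. It consists of one round at scale $s_*$, and $M$ estimates of the $\xi_a$ at scale $N_bs_*$.

The final part takes time at most $T/2$ by the choice of $C_1$. The numbers $\ln s_i$ grow geometrically until the last one, so $\sum_i\ln s_i\le C\ln T$. The preliminary part thus takes time $\lesssim t_0^3+T^{7/8}\ln^2T$, which is at most $T/2$ by the choice of $C_2$. The total number of runs is $\lesssim t_0\ln T+\ln^2T$, and $t_0=K^{3C_0}\ln T$. This proves the bounds on time and measurements.

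Estimates of frequencies are always projected onto $[1/K,1]$, and estimates of the other coefficients onto $[-1,1]$. This cannot increase an error. If a step below is undefined, the algorithm stops and returns zeros.

\medskip
\emph{Heating of the modes.} At the start of each run let $u$ be the elapsed time. Consider the state conditioned on all earlier outcomes and random choices, and put
\[
Y=e^{-2\mu\Lambda u}\big\langle e^{\mu\sqrt{N+1}}\big\rangle,\qquad\mu=1/K,\quad\Lambda=2MN_b .
\]
Lemma~\ref{growth} applies to the actual evolution for every choice of pulses. Resets and measurements, including faulty ones, act only on the qubits, so on average they leave the state of the modes unchanged. Hence $Y$ is a nonnegative supermartingale with initial value at most $K$. By Ville's maximal inequality, $Y\le KT^8$ for all runs, except with probability $T^{-8}$.

Suppose that $\langle e^{\mu\sqrt{N+1}}\rangle\le e^B$ with $B\ge0$. The inequality $\max(x,0)^4\le24e^x$, applied to $x=\mu\sqrt{N+1}-B$, gives $A\le(B+3)/\mu$. Outside the exceptional event, therefore, every run starts with $A\lesssim u+\ln T$. In particular $(\ast)$ applies.

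Count the scan as being at scale $s_0$. It lasts $\lesssim t_0^2\ln T\le s_0^9$. The preliminary estimates up to scale $s_i$ last $\lesssim s_i^2\ln T\le s_i^9$. In the final part $u\le T\lesssim s_*$. We conclude that
\begin{equation}\label{amp}
A\lesssim s^9\quad\text{at the start of every run at scale }s .
\end{equation}

For the analysis we modify the process from the first run at which $Y>KT^8$. From then on, each output is replaced by the value that its mean is meant to approximate. The modified process satisfies the bounds on conditional means derived below without exception. It agrees with the actual process except with probability $T^{-8}$.

\medskip
\emph{Step 1: locating the modes.} Let $\nu$ range over the grid $1/K,\,1/K+1/t_0,\dots$ in $[1/K,1]$. For each pair $(a,\nu)$, perform runs with $a'=a$, $\vartheta=\pi/2$ and $t=t_0$. In each run draw $r$ uniformly from $[-1,1]$. The phase is $\theta=r\theta_1$, and the last factor of Eq.~\eqref{signal} does not depend on $r$. The ideal mean is thus
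\[
\frac{\sin\theta_1}{\theta_1}\,\big\langle e^{2iF_a[f_1+f_3]}\big\rangle .
\]

Suppose first that $|\nu-\omega_n|\ge t_0^{-5/6}$ for all $n$, so that $|y_n|\ge t_0^{1/6}$. Then $|\theta_1|\lesssim1/t_0$ by Eq.~\eqref{thetabound} and the decay of $\hat w$. Since $A\lesssim t_0^3$, the right side of Eq.~\eqref{closure} is $\lesssim t_0^3\cdot t_0\cdot t_0^{-5}=1/t_0$. By $(\ast)$, the actual conditional mean has real part at least $3/4$.

Suppose instead that $|\nu-\omega_n|\le1/t_0$ and $|\lambda_a^n|=g_n$. Then $\cos y_n\ge\cos1$. Also $|\hat w(y_n)|\ge\hat w(0)\cos(1/2)$, because $w\ge0$ is supported in $(0,1)$. The other modes have $|y_m|\ge t_0/(2K)$ and contribute $\lesssim t_0^{-20}$ to $\theta_1$. Hence $|\theta_1|\ge c\,t_0^2/K^2\ge8$. By $(\ast)$, the actual conditional mean has modulus at most $1/4$.

Flag $\nu$ if, for some $a$, the empirical mean has real part below $1/2$. By Azuma's inequality, a test of either kind above errs with probability at most $e^{-q}$. If none errs, every flagged point is within $t_0^{-5/6}=s_0^{-5/2}$ of a frequency, and every frequency has such a point. Splitting the flagged set at gaps larger than $1/(2K)$ gives one cluster per mode. We take one carrier $\nu_n$ from each cluster.

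\medskip
\emph{Step 2: refinement.} Suppose that $|\nu_n-\omega_n|\le s^{-5/2}$. Consider a run at scale $s$ with carrier $\nu_n$, so that $\sqrt s\le t\le s$. Then $|y_n|\le s^{-3/2}$, and $|y_m|\ge t/(2K)$ for $m\ne n$. By Eq.~\eqref{amp}, the right side of Eq.~\eqref{closure} is
\[
\lesssim s^9\,(s^{-10}+s\cdot s^{-12})\lesssim1/s .
\]
The function $|\hat w(y)|^2$ is smooth and even. Hence $|\hat w(y)|^2\cos y=2c_w+\cO(y^2)$ and $|\hat w(y)|^2\sin y=2c_wy+\cO(y^2)$. Since $t^2y_n^2\le1/s$, Eq.~\eqref{thetabound} shows that both lines of Eq.~\eqref{phases} hold with additive error $\lesssim1/s$. Together with $(\ast)$, this verifies the hypothesis of Lemma~\ref{rpe} for
\[
x=\lambda_a^n\lambda_{a'}^n\quad(d=2),\qquad x=(\lambda_a^n)^2(\omega_n-\nu_n)\quad(d=3).
\]

Fix $n$ and drop it from the notation. First estimate all $\lambda_a^2$ at scale $s_0$. Let $p$ be the index with the largest estimate, and let $x^0$ be that estimate. On success the errors are at most $1/(c_ws_0^2)\le g^2/10$. Therefore $\lambda_p^2\ge0.8g^2$ and $0.9g^2\le x^0\le1.1g^2$. We keep $p$ and $x^0$ from now on, and put $\sigma={\rm sgn}\,\lambda_p$.

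A round at scale $s$ estimates $x_a=\lambda_p\lambda_a$ for all $a$, and $x_\omega=\lambda_p^2(\omega-\nu)$. Replace $\tilde x_p$ by $\max(\tilde x_p,x^0/2)$. This does not increase its error, because $x^0/2\le x_p$, and it ensures $\tilde x_p\ge0.45g^2$. The round returns
\[
\tilde\lambda_a=\tilde x_a/\sqrt{\tilde x_p},\qquad\tilde\omega=\nu+\tilde x_\omega/\tilde x_p .
\]
Since $|x_a|\le g^2$ and $|\omega-\nu|\le s^{-5/2}$,
\begin{equation}\label{prop}
|\tilde\lambda_a-\sigma\lambda_a|\le\frac Cg\big(|\tilde x_a-x_a|+|\tilde x_p-x_p|\big),\qquad
|\tilde\omega-\omega|\le\frac C{g^2}\big(|\tilde x_\omega-x_\omega|+s^{-5/2}|\tilde x_p-x_p|\big).
\end{equation}

If the estimates of a preliminary round succeed, then
\[
|\tilde\omega-\omega|\le CK^2s^{-3}\le s^{-20/7}=(s^{8/7})^{-5/2}.
\]
So $\tilde\omega$ is an admissible carrier for the next round, and Step 1 supplies the first one. By induction, if the preliminary part succeeds, the round at scale $s_*$ starts from an admissible carrier. Conditionally on any such history, the moment bound of Lemma~\ref{rpe} and Eq.~\eqref{prop} give
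\begin{equation}\label{final}
\|\tilde\lambda_a-\sigma\lambda_a\|_2\le\frac{C}{g\,s_*^2},\qquad\|\tilde\omega-\omega\|_2\le\frac{C}{g^2s_*^3}.
\end{equation}

\medskip
\emph{Step 3: spin coefficients.} At scale $s=N_bs_*$, Eqs.~\eqref{dc} and~\eqref{amp} bound the error of the ideal mean by a quantity $\lesssim s^9s^{-10}$. With $(\ast)$, Lemma~\ref{rpe} applies to $x=\xi_a$ and $d=1$. It gives $\|\tilde\xi_a-\xi_a\|_2\le C/s\le CM/T$.

\medskip
\emph{Total error.} There are at most $T$ preliminary tests and estimates, since each takes at least unit time. Each fails with probability at most $T^{-9}$, given the success of those before it. Including the heating event, the total failure probability is at most $2T^{-8}$. All errors are at most $2$, so failures add at most $CT^{-4}$ to any RMSE. As $g_n\le1$, this is absorbed in the bounds above. Substituting $s_*$ in Eq.~\eqref{final} proves Theorem~\ref{th2}.\hfill$\square$

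\section{S6. Error propagation with full access: proof of Theorem~\ref{th1}}

Put $S=T/(C_3MN_b)$, with $C_3$ a large universal constant. If $S<2$, returning zeros satisfies the theorem, so assume $S\ge2$. The modes are prepared afresh in every run, in the vacuum unless stated otherwise.

\medskip
\emph{Initial estimates.} We apply Lemma~\ref{rpe} with $L=S$ and $q=0$ to each coefficient. In the ideal experiments below, $\E|Z|^2\le4$. We replace $Z$ by zero whenever $|Z|>100$, which changes the ideal mean by at most $0.04$.

For $\xi_a$, use a probe with sequence (b). Its mean is $e^{2it\xi_a}$.

For $\omega_n$ we follow Refs.~\cite{Li,ZLNL}. Prepare mode $n$ in $\ket{\alpha=1}$ and use sequence (c) with $f=0$. In the laboratory frame, the state at time $t$ is $\ket{e^{-i\omega_nt}}$. Do this twice, measuring $X_n$ once and $P_n$ once, with outcomes $\mathsf x$ and $\mathsf p$. Then $Z=(\mathsf x-i\mathsf p)/\sqrt2$ has mean $e^{i\omega_nt}$. With $(\ast)$, we obtain
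\[
\|\tilde\xi_a-\xi_a\|_6\le C/S,\qquad\|\tilde\omega_n-\omega_n\|_6\le C/S .
\]

For $\lambda_a^n$, use sequence (d) with $\zeta=-\tilde\omega_n$, and put $\delta=\omega_n-\tilde\omega_n$. A known final phase shift takes us to the frame rotating at $\tilde\omega_n$. In that frame, Eq.~\eqref{JC} becomes
\[
\delta N_n+\lambda_a^n(E_+b_n+E_-b_n^\dagger)/\sqrt2 .
\]
Start the qubits in the product state $\ket+=(\ket\uparrow+\ket\downarrow)/\sqrt2$, where $\ket\uparrow,\ket\downarrow=(1\pm R)\ket+/\sqrt2$. For $\delta=0$, the state at time $t$ is
\[
\big(\ket{{\downarrow},0}+\cos\beta\,\ket{{\uparrow},0}-i\sin\beta\,\ket{{\downarrow},1}\big)/\sqrt2,\qquad\beta=\lambda_a^nt/\sqrt2 .
\]
It has $\langle E_a\rangle=\cos\beta$ and $\langle P_n\rangle=-\sin\beta/\sqrt2$. Measure $E_a$ qubit by qubit and measure $P_n$, with outcomes $m$ and $\mathsf p$. Then $Z=m-i\sqrt2\,\mathsf p$ has mean $e^{i\beta}$.

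This trajectory contains at most one boson, so a nonzero $\delta$ changes the state by at most $|\delta|t$ in norm. Conditionally on $\tilde\omega_n$, the hypothesis of Lemma~\ref{rpe} therefore holds for the truncated output up to $L'=c/|\delta|$. Averaging over $\tilde\omega_n$ gives
\[
\|\tilde\lambda_a^n-\lambda_a^n\|_6\le C/S+C\|\delta\|_6\le C/S .
\]
We project all these estimates onto $[-1,1]$.

\medskip
\emph{Refinement.} Fix $n$ and drop it from the notation. Let $\Delta$ be the largest error among $\tilde\omega$ and the $\tilde\lambda_a$, so that $\E\Delta^6\le CM/S^6$. Put $\tilde g=\max_a|\tilde\lambda_a|$ and $K=M+5$. If $\tilde g>0$, let $\gamma$ be the integer power of two in $[2\tilde g,4\tilde g)$. If $\tilde g=0$ or $\gamma S<K^{C_2}$, keep the initial estimates.

Otherwise use sequence (c) with $\zeta=\gamma/2-\tilde\omega$, and measure time in units of $1/\gamma$. By Eq.~\eqref{onemode}, this realizes Eq.~\eqref{heff} for a one-mode system with
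\[
\text{couplings }\ \lambda_a/\gamma,\qquad\text{frequency }\ \tfrac12+(\omega-\tilde\omega)/\gamma .
\]
Run Steps 1 and 2 of Sec.~S5 on this system with time budget $\gamma S$, which is physical time $S$. Multiply the resulting couplings by the sign of the initial estimate $\tilde\lambda_p$, where $p$ is the index selected in Step 2. Convert back to the original units and subtract $\zeta$ from the frequency.

The initial estimates take time $\cO(MN_bS)$, and the refinements take at most $N_bS$. The total is at most $T$ by the choice of $C_3$. Since $\gamma<4$, the number of measurements is $\poly(M,N_b)\log^2T$. We bound the error on three events, all determined by the initial estimates.

(i) $\Delta\le g/10$ and the refinement is run. Then $1.8g\le\gamma\le4.4g$. The rescaled system has largest coupling in $[0.22,0.56]$ and frequency in $[0.44,0.56]$, so it is $K$-regular. The analysis of Steps 1 and 2 uses the actual dynamics only through $(\ast)$ and Eq.~\eqref{amp}. Both hold here, because each run starts from the vacuum. When the preliminary part succeeds, $|\lambda_p|\ge\sqrt{0.8}\,g>\Delta$, so the sign is restored correctly. In the original units, the conditional errors are at most $CM^2/(gS^2)$ for the couplings and $CM^3/(g^2S^3)$ for the frequency. Moreover $gS\ge\gamma S/4.4\ge1$.

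(ii) $\Delta\le g/10$ and the refinement is skipped. This is possible only if $gS\le K^{C_2}$. The errors are at most $\Delta$, and then $\|\Delta\|_2\le\poly(M)/[S(1+gS)^2]$.

(iii) $\Delta>g/10$. Then $\tilde g<11\Delta$, and $\gamma<44\Delta$ whenever $\gamma$ is defined. The rescaled outputs lie in $[-1,1]$, so a refined estimate differs from the initial one by at most $2\gamma$. All errors are therefore at most $C\Delta$. Their mean square on this event is controlled by
\[
\E[\Delta^2;\,\Delta>g/10]\le\min\big(\E\Delta^2,\ 10^4g^{-4}\,\E\Delta^6\big)\le\frac{CM}{S^2(1+gS)^4}.
\]

Adding the three contributions gives
\[
\epsilon(\lambda_a)\le\frac{\poly(M)}{S(1+gS)},\qquad\epsilon(\omega)\le\frac{\poly(M)}{S(1+gS)^2}.
\]
Substituting $S=T/(C_3MN_b)$ proves Theorem~\ref{th1}.\hfill$\square$

\section{S7. Lower bound: proof of Theorem~\ref{th3}}

We combine the standard hybrid argument, used for qubit Hamiltonians in Ref.~\cite{HTFS}, with Lemma~\ref{growth}. Related bounds on the Fisher information in terms of a growing boson number appear in Ref.~\cite{Garbe}.

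Pad each branch of the protocol to total time $T$ with an unused experiment on the vacuum. Purify all operations, and keep outcomes and random choices in record registers. The protocol becomes a sequence of isometries at fixed times, which do not depend on the Hamiltonian, separated by Hamiltonian evolution. Let $\psi_u$ and $\psi_u'$ be the states at time $u$ for $H$ and for $H'=H\pm\delta\,O$. Here $O$ is $E_a$, $E_aX_n$ or $N_n$. Duhamel's formula gives
\begin{equation}\label{hybrid}
\|\psi_T-\psi_T'\|\le\delta\int_0^T\|O\psi_u\|\,du .
\end{equation}

Fix $u$, and decompose $\psi_u$ according to the record at the start of the experiment running at time $u$. Each duration is fixed before its experiment begins, so these records label orthogonal branches that exhaust the state. In each branch, the current experiment began with $\langle(N_n+1)^2\rangle^{1/4}\le A_0$. The isometries applied since then preserve the distribution of $N_n$. The coefficient of $b_n$ in $H_I$ has norm at most $Mg_n$. By Lemma~\ref{growth}, $\langle(N_n+1)^2\rangle\le\bar A^4$ in each branch, and hence in $\psi_u$. Thus $\|O\psi_u\|\le B$, where
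\[
B=1\ \text{ for }O=E_a,\qquad B=\sqrt2\,\bar A\ \text{ for }O=E_aX_n,\qquad B=\bar A^2\ \text{ for }O=N_n .
\]

Take $\delta=1/(2TB)$, which is at most $1/(2T)$ because $\bar A\ge1$. Move the coefficient away from zero if its modulus is at most $1/2$, and toward zero otherwise. It then stays in $[-1,1]$, and its modulus changes by exactly $\delta$.

By Eq.~\eqref{hybrid}, the two output distributions are within total variation distance $1/2$. Under one of the two Hamiltonians, the estimate is therefore at distance at least $\delta/2$ from the true value with probability at least $1/4$. Its RMSE is at least $\delta/4=1/(8TB)$, which proves Theorem~\ref{th3}. The same argument applies to the modulus of the estimate, so the bound also holds for estimation up to sign.\hfill$\square$

\end{document}
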